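# Lossless gain scheduling of linear distributed $H_\infty$ synchronization protocols via a common clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers $H_\infty$ synchronization of fully actuated parameter-varying agents which exchange partial, noisy outputs over an arbitrary directed graph. The protocols are linear, the control effort is not penalized, and the agents share a clock. We show that gain scheduling then loses no performance, although the synthesis problem is nonconvex. If the scheduling parameter is the state of a flow on a compact set, the optimal level of continuous finite-order schedules equals the supremum of the optimal levels of the individual trajectories. Hence the worst fixed-parameter optimum is approached as the parameter slows down. Faster parameters are covered if they are previewed or determined by their past. The same formula gives the optimal small-signal level for nonlinear agents near an attractor, each scheduled on its own state. The proof superposes arbitrary distributed designs on orthogonal carriers. A bilinear example shows that the result fails without the clock.

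## 1 Introduction

Gain scheduling divides a parameter-varying design problem into simpler problems and then assembles their solutions. Ugrinovskii [14] brought this method to consensus-based synchronization, building on the $H_\infty$ disagreement criterion of [13]. In [14], coupled linear matrix inequalities (LMIs) are solved at grid points, and the solutions are interpolated. The $H_\infty$ level is preserved under a bound on the rate of the parameter. Decentralized schedules have also been obtained from polytopic models [15].

The interpolation in [14] relies on all designs being certified by block-diagonal storage functions, which is only a sufficient condition. Also, the rate bound fails in the chaotic example of that paper. This leaves a basic question: *what is the best performance of a scheduled distributed protocol, and how much is lost in assembling it from separate designs?*

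For centralized problems much is known. The $H_\infty$ filter is generated by a forward Riccati equation [10]. Controllers can be interpolated so as to preserve stability [12] or performance [2], and frozen-time optimization is nearly optimal for slowly varying stable plants [17]. These arguments use a Riccati equation or a convex parametrization, and decentralized synthesis generally has neither [9]. Stabilizing structured gains can form exponentially many components [6], and interpolation between optimal decentralized controllers is handled numerically [8]. Switching does not settle the matter, since even arbitrarily slow switching can increase the $L_2$ gain [7].

This paper shows that, for the network of [14] with a common clock, nothing is lost.

* Theorem 1 combines arbitrary linear distributed protocols into one protocol over the same links, with an explicit bound on the level. The protocols may have different orders and need no structured certificate.
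* Theorem 2, the main result, concerns a parameter that evolves under a flow on a compact set. The optimal level of continuous finite-order schedules equals the supremum of the optimal levels of single orbits. The schedules tolerate signals that resemble orbits only on finite windows. This yields exact results for slowly varying, previewed and predictable parameters.
* Theorem 3 assumes that each agent is disturbed in all directions. It bounds the optimal level from both sides by a finite-horizon optimum, with a constant independent of the network size.
* Theorem 4 determines the optimal small-signal level of self-scheduled protocols for nonlinear agents near an attractor.

Selecting a good protocol separately for every orbit does not give these results. Such a selection may be discontinuous and of unbounded order, and it says nothing when the parameter drifts from one orbit to another.

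The construction makes the network carry several virtual copies of itself, each running one design. The physical synchronization error is moved between the copies by a slow rotation, which preserves energy. Its ingredients have precedents. Signalling by time-varying feedback is classical in decentralized stabilization [1], and orthogonal carriers are standard in communications. Quadratic partitions of unity come from the IMS localization formula [4], and slow rotations in a direct sum are used in operator theory [16]. To our knowledge, their use for level-preserving distributed synthesis is new.

The results describe a performance limit. The protocols may have high order and large, rapidly varying coefficients. The problem for a single trajectory remains nonconvex.

Section 2 formulates the problem, and Section 3 presents the main results. Section 4 applies them to nonlinear agents. Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

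**Notation.** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $\|\cdot\|$ is the $L_2$ norm on the time interval under consideration. A prime denotes transposition. UES stands for uniformly exponentially stable.

## 2 Problem formulation

### 2.1 The network and the class of protocols

Consider a directed graph on $\{1,\dots,N\}$, and let $\mathbf V_i$ be the set of nodes transmitting to node $i$. As in [14], the reference and the agents are

$$\dot x=A(\rho(t))x+B_0w_0,\qquad \dot x_i=A(\rho(t))x_i+u_i+B_iw_i, \tag{1}$$

with $x,x_i,u_i\in\mathbf R^n$. The parameter takes values in a compact metric space $\Gamma$, and $A$ is continuous on $\Gamma$. Agent $i$ receives

$$y_i=C_ix+D_iw_i,\qquad v_{ij}=H_{ij}x_j+G_{ij}w_{ij},\quad j\in\mathbf V_i,$$

where $D_iD_i'>0$. Let $\nu_i$ collect the relative signals $y_i-C_ix_i$ and $v_{ij}-H_{ij}x_i$. A *protocol* is a collection of finite-dimensional linear systems

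$$\begin{bmatrix}\dot\xi_i\\ u_i\end{bmatrix}=\Pi_i(t)\begin{bmatrix}\xi_i\\ \nu_i\end{bmatrix},\qquad i=1,\dots,N, \tag{2}$$

with bounded measurable coefficients. The protocols of [14] are those of order zero.

Let $e_i=x-x_i$, and let $w$ collect $\sqrt N w_0$ and all $w_i,w_{ij}$. The performance output $z=\mathbf We$ is defined by

$$|z|^2=\sum_i e_i'Q_ie_i+\sum_i\sum_{j\in\mathbf V_i}|e_i-e_j|^2,\qquad Q_i\ge qI>0 .$$

Put $J_i=B_iD_i'(D_iD_i')^{-1}$ and rename $u_i+J_i(y_i-C_ix_i)$ as $u_i$. This does not change the class (2). The errors then satisfy

$$\dot e_i=(A(\rho)+J_iC_i)e_i-u_i+B_0w_0-(B_i-J_iD_i)w_i .$$

In stacked form,

$$\dot e=\mathbf A(\rho(t))e-u+\mathbf Bw,\qquad \nu=\mathbf Ce+\mathbf Dw,\qquad z=\mathbf We. \tag{3}$$

The matrix $\mathbf A$ is block diagonal, $\mathbf B\mathbf D'=0$, and $\mathbf W'\mathbf W\ge qI$.

**Definition 1.** A protocol *attains the level* $\gamma$ along a signal $\rho:\mathbf R\to\Gamma$ if the closed loop (2), (3) is UES, and $\|z\|\le\gamma\|w\|$ from the zero state at every initial time.

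Such a protocol solves the strong robust synchronization problem of [14] for (1) at every level above $\gamma$. Indeed, stability bounds the contribution of the initial error and gives $e(t)\to0$ for $w\in L_2$.

### 2.2 The scheduling problem

Let $\Gamma$ carry a flow, that is, a continuous map $(\rho,t)\mapsto\rho\cdot t$ on $\Gamma\times\mathbf R$ with $\rho\cdot0=\rho$ and $(\rho\cdot s)\cdot t=\rho\cdot(s+t)$. The signals $t\mapsto\rho\cdot t$ are its *orbits*. The trivial flow describes fixed parameters. Other examples are the flow of a master system, and the time shift on a set of parameter trajectories.

Let $\gamma^\circ(\rho)\in[0,\infty]$ be the infimum of the levels attained by protocols along the single orbit $t\mapsto\rho\cdot t$. Here the designer knows the entire trajectory, and the order is unrestricted.

**Definition 2.** A *schedule* is a collection of matrix functions $\Pi_i(\rho,t)$, continuous on $\Gamma\times\mathbf R$ and periodic in $t$ with a common period. Along a signal $\rho(\cdot)$ it acts as the protocol $\Pi_i(\rho(t),t)$. It *attains the level* $\gamma$ if it does so along every orbit, with stability constants independent of the orbit. The infimum of these levels over all schedules is denoted $\gamma_{\rm s}$.

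The problem is to determine $\gamma_{\rm s}$. The argument $t$ represents the common clock.

## 3 The main results

We first combine finitely many protocols with prescribed weights. We then choose the protocols and the weights so that the loss vanishes.

### 3.1 Superposition of distributed protocols

A *$(\gamma,\beta)$-design* consists of a bounded block-diagonal matrix function $\hat{\mathbf A}(t)$ and a protocol with uniformly continuous coefficients, with the following property. Under this protocol the system

$$\dot e=\hat{\mathbf A}(t)e-u+\mathbf Bw+d,\qquad \nu=\mathbf Ce+\mathbf Dw \tag{4}$$

is UES, and from the zero state it satisfies

$$\|z\|\le\gamma\|w\|+\beta\|d\|. \tag{5}$$

For example, any time-invariant protocol of level $\gamma$ at a grid point $\rho^k$ gives such a design, with $\hat{\mathbf A}=\mathbf A(\rho^k)$ and some finite $\beta$.

Suppose $(\gamma,\beta_k)$-designs with matrices $\mathbf A_k(t)$, $k=1,\dots,M$, are given. Let $c:\mathbf R\to\mathbf R^M$ be Lipschitz with $|c(t)|=1$. For $h>0$ define the carriers

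$$\psi_k(t)=\sqrt2\sin(2\pi kt/h),\qquad m=c+(I-cc')\psi .$$

The agents run all $M$ protocols. The $k$th protocol is fed with $m_k\nu$, and its output is denoted $u^k$. The agents also keep an $nN\times M$ matrix $Z$ with columns $\zeta^k$. Let $Y$ be the matrix with columns $\mathbf A_k\zeta^k-u^k$, and set

$$\begin{aligned}\dot Z&=Y(I-cc')-Z(\dot c+c)c',\\ u&=\mathbf A(\rho)Z\psi-Yc-Z(\dot c+c)-\dot Z\psi-Z\dot\psi .\end{aligned} \tag{6}$$

All matrices acting on the left are block diagonal. Agent $i$ therefore needs only its own $n$ rows of $Z$, and (6) is a protocol of the form (2).

**Theorem 1.** *Let $\rho(\cdot)$ be a measurable signal, and suppose that for some $\eta\in[0,1)$ and almost all $t$,*

$$\sum_{k=1}^M\beta_k^2\,\big|\dot c_kI+c_k\big(\mathbf A(\rho(t))-\mathbf A_k(t)\big)\big|^2\le q\eta^2. \tag{7}$$

*Then for every $\bar\gamma>\gamma/(1-\eta)$ and all sufficiently small $h$, the protocol (6) attains the level $\bar\gamma$ along $\rho(\cdot)$. The threshold for $h$, and the stability constants for a given $h$, depend on $\rho(\cdot)$ and $c(\cdot)$ only through $\eta$ and a bound on $|\dot c|$.*

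The virtual copies communicate through the ripple $Z\psi$, which is part of the physical error $e$. It passes through the given noisy links and is fully charged in $z$. No additional channel is used.

**Remark 1.** The model in [14] also has a term $B_\phi\phi(\cdot)$ with $|\phi(x)-\phi(x_i)|^2\le e_i'Re_i$. Fix $\bar\gamma$ and multipliers $\lambda_i>0$. Append $\bar\gamma^{-1}\lambda_i^{1/2}(\phi(x)-\phi(x_i))$ to $w$, and replace $Q_i$ by $Q_i+\lambda_iR$. The result again has the form (3), and the level $\bar\gamma$ for it implies $\|z\|\le\bar\gamma\|w\|$ for the nonlinear network. This reduction is only sufficient. An exact local result is given in Section 4.

### 3.2 The optimal level of gain-scheduled synchronization

The next theorem is the main result. It makes no assumption on the graph, on detectability, or on the speed of the flow.

**Theorem 2.** *Consider the network (3) and any flow on the compact metric space $\Gamma$.*

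*(a) The optimal level of schedules is*

$$\gamma_{\rm s}=\sup_{\rho\in\Gamma}\gamma^\circ(\rho). \tag{8}$$

*(b) Suppose a schedule attains the level $\gamma$, and let $\bar\gamma>\gamma$. There are $\delta,S>0$ such that the schedule attains $\bar\gamma$ along every measurable signal which, on each interval of length $S$, stays within $\delta$ of some orbit. The orbit may depend on the interval. This remains true if each agent reads the parameter and the clock with its own measurable error of at most $\delta$.*

The trivial flow gives the frozen-parameter principle for distributed synchronization.

**Corollary 1.** *Let $\Gamma\subset\mathbf R^p$ be compact, and let $\gamma_{\rm f}$ be the supremum over $\Gamma$ of the optimal levels of the fixed-parameter networks. For every $\gamma>\gamma_{\rm f}$ there are $r>0$ and a schedule which attains $\gamma$ along all signals with $|\dot\rho|\le r$. It uses only the clock and the current value of $\rho$. No level below $\gamma_{\rm f}$ can be guaranteed by protocols (2), for any $r\ge0$.*

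The fixed-parameter designs may thus come from any method, including nonconvex optimization. They need not be related to each other.

The shift flow covers fast parameters. Let $\mathcal R$ be a shift-invariant set of continuous signals $\mathbf R\to\Gamma$ which is compact under locally uniform convergence. An example is the set of all signals with a given, arbitrarily large, Lipschitz constant. Let $\gamma_{\mathcal R}$ be the supremum of the optimal levels of its individual members.

**Corollary 2.** *For every $\gamma>\gamma_{\mathcal R}$ there are $T>0$ and a protocol of fixed order which attains $\gamma$ along all members of $\mathcal R$, and whose coefficients at time $t$ depend only on the clock and on $\rho|_{[t-T,t+T]}$. If members of $\mathcal R$ that agree on $[-1,0]$ coincide, then $\rho|_{[t-1,t]}$ suffices, so the protocol is causal.*

### 3.3 Reduction to finite-horizon problems

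Finite-horizon consensus designs, such as those of [11], do not by themselves ensure lasting synchronization. Superposition closes this gap when the disturbances are nondegenerate. Assume

$$(B_i-J_iD_i)(B_i-J_iD_i)'\ge b^2I,\qquad b>0,\quad i=1,\dots,N. \tag{9}$$

Let $\Gamma_0$ be any dense subset of $\Gamma$. For $\rho\in\Gamma_0$, take the infimum over protocols of the zero-state gain from $w$ to $z$ on $[0,\tau]$ along the orbit of $\rho$. No stability is required. Let $\gamma_\tau$ be the supremum of these numbers over $\Gamma_0$.

**Theorem 3.** *Suppose (9) holds, and let $\kappa=\pi/(b\sqrt q)$. Then $\gamma_\tau\le\gamma_{\rm s}$ for all $\tau>0$, and*

$$\gamma_{\rm s}\le\frac{\gamma_\tau}{1-\kappa\gamma_\tau/\tau}\qquad\text{whenever }\kappa\gamma_\tau<\tau. \tag{10}$$

*Consequently, a synchronizing schedule exists if and only if $\kappa\gamma_\tau<\tau$ for some $\tau$, and*

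$$\gamma_{\rm s}=\lim_{\tau\to\infty}\gamma_\tau=\sup_{\rho\in\Gamma_0}\gamma^\circ(\rho).$$

The constant $\kappa$ does not depend on $N$, $n$, the graph, the link matrices or $A(\cdot)$. Under (9), the optimal level for a chaotic master is determined by its periodic orbits if these are dense. It is also determined by any one dense orbit.

## 4 Application to synchronization of nonlinear agents

The conclusion of [14] proposes modelling a nonlinearity along the trajectory, in place of bounding it by a Lipschitz constant. We show that this gives the exact small-signal performance. Consider

$$\dot x=f(x)+B_0w_0,\qquad \dot x_i=f(x_i)+u_i+B_iw_i, \tag{11}$$

with $f\in C^1$ and the measurements of Section 2. Let $\Gamma\subset\mathbf R^n$ be a compact, invariant, asymptotically stable set of $\dot x=f(x)$. Equip $\Gamma$ with this flow, and define $\gamma^\circ$ using $A(\rho)=Df(\rho)$.

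A *self-scheduled protocol* has the form (2) with coefficients $\Pi_i(x_i,t)$ that are continuous, and periodic in $t$. No scheduling signal is broadcast. Write $\chi=(e,\xi)$. The protocol *attains $\gamma$ locally* if there are $\delta,C,\lambda>0$ such that, whenever $\operatorname{dist}(x(t_0),\Gamma)$, $|\chi(t_0)|$ and $\|w\|$ are at most $\delta$:

1. solutions exist for all $t\ge t_0$, and $\chi(t)\to0$;
2. $|\chi(t)|\le Ce^{-\lambda(t-t_0)}|\chi(t_0)|$ if $w=0$;
3. $\|z\|\le\gamma\|w\|$ if $\chi(t_0)=0$.

**Theorem 4.** *Under these assumptions, the infimum of the levels attained locally for (11) by self-scheduled protocols equals $\sup_{\rho\in\Gamma}\gamma^\circ(\rho)$.*

Only the variational equations along orbits in $\Gamma$ enter this formula. The admissible size $\delta$ may shrink as the level approaches the optimum.

## 5 Examples

### 5.1 A bilinear network that needs the clock

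Let $N=n=2$, let $\Gamma=[-1,1]$ carry the trivial flow, and take

$$A(\rho)=\begin{bmatrix}2&1+\rho\\1-\rho&2\end{bmatrix},\quad C_1=I,\quad C_2=0,\quad H_{21}=[1\ \ 0],\quad H_{12}=[0\ \ 1].$$

The noise matrices are arbitrary subject to $D_iD_i'>0$ and $B_iD_i'=0$.

Each fixed-parameter network is synchronized by a static protocol. Since $A(\rho)$ is not a scalar matrix, there are a number $a$ and a gain $K$ for which $A(\rho)-K(H_{21}-aH_{12})$ is Hurwitz. Omitting the noise, let

$$u_1=k(e_1-aH_{21}'H_{12}e_2),\qquad u_2=KH_{21}(e_2-e_1).$$

These are linear functions of $\nu_1$ and $\nu_2$, respectively. The variable $y=e_1-aH_{21}'H_{12}e_2$ satisfies $\dot y=-ky+O(|y|+|e_2|)$. Also,

$$\dot e_2=\big(A(\rho)-K(H_{21}-aH_{12})\big)e_2+KH_{21}y .$$

Hence the loop is stable for large $k$. Its gain is continuous in $\rho$ nearby, so $\gamma_{\rm f}<\infty$ by compactness. By Theorem 2, schedules attain every level above $\gamma_{\rm f}$.

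However, *no continuous schedule $\Pi_i(\rho)$ independent of $t$, of any order, stabilizes all these networks.* Suppose one does, with closed-loop matrix $A_{\rm cl}(\rho)$. For real $s\ge0$, the rows of $sI-A_{\rm cl}(\rho)$ belonging to agent 2 are independent. They involve only $e_2$, $\xi_2$ and the scalar $\omega=H_{21}e_1$. Their kernel in the variables $(e_2,\xi_2,\omega)$ is therefore a line, spanned by a vector of cofactors that is continuous in $(\rho,s)$.

Let $g(\rho,s)=(\omega,H_{12}e_2)'$ be evaluated on this vector. Then $g\ne0$. Otherwise, setting $(e_1,\xi_1)=0$ would give a null vector of $sI-A_{\rm cl}(\rho)$.

Now let $\rho=\cos2\vartheta$, $s=2+\sin2\vartheta$ and $v=(\cos\vartheta,\sin\vartheta)'$. Then $A(\rho)v=sv$, so $(v,0,H_{21}v)$ lies in the kernel and $g$ is parallel to $v$. Thus $g'v\neq0$ for $\vartheta\in[0,\pi]$. But at the two endpoints $g$ has the same value and $v$ has opposite values, a contradiction. Twisted eigenvectors of this kind also obstruct pole shifting over rings [3].

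### 5.2 Master-slave synchronization of chaotic oscillators

In the example of [14], the master is the undisturbed unified chaotic system, and its third state is broadcast as $\rho$. For a known value of the system constant $\vartheta$, the other two states obey (1) with $B_0=0$ and

$$A(\rho)=\begin{bmatrix}-25\vartheta-10&25\vartheta+10\\28-35\vartheta-\rho&29\vartheta-1\end{bmatrix}.$$

Let $\mathcal R$ be the set of signals $\rho(\cdot)$ generated on a compact invariant set of the master. It is compact and shift invariant. The vector field is polynomial, so these signals are real analytic and are determined by their values on $[-1,0]$.

By Corollary 2, every level above $\gamma_{\mathcal R}$ is attained by a causal protocol that uses the clock and the last time unit of $\rho$. No rate condition is needed. No protocol (2) guarantees a level below $\gamma_{\mathcal R}$, even with knowledge of the whole future of the master.

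## 6 Conclusion

For linear protocols with a common clock, fully actuated agents and no control penalty, gain scheduling has been shown to lose no $H_\infty$ synchronization performance. The optimal level is that of the worst single trajectory. Without the clock, the loss can be infinite.

Two questions remain open. The first is the optimal causal level when the parameter is both fast and unpredictable. The second is the best level under a limit on the gains. In particular, the hypothesis in [14] that modelling along the trajectory reduces the gains is not settled here.

## 7 Appendix

We use Datko's criterion [5]. A linear system with bounded coefficients is UES if its free solutions satisfy $\|\chi\|_{L_2[t_0,\infty)}\le C|\chi(t_0)|$ for all $t_0$. The stability constants depend only on $C$ and the bound on the coefficients. By causality, inequalities such as (5) also hold on finite intervals.

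### 7.1 Proof of Theorem 1

*Step 1: change of variables.* Write $\mathbf A=\mathbf A(\rho(t))$, and put

$$\bar e=e-Z\psi,\qquad \sigma=Zc,\qquad E=\bar ec'+Z .$$

The map $(e,Z)\mapsto(E,\sigma)$ is bounded with a bounded inverse, since $\bar e=Ec-\sigma$ and $Z=E-\bar ec'$. From (3) and (6),

$$\dot\sigma=-\sigma,\qquad \dot{\bar e}=\mathbf A\bar e+\mathbf Bw+Yc+Z(\dot c+c).$$

Hence $\dot E=(\mathbf A\bar e+\mathbf Bw)c'+\bar e\dot c'+Y$. The columns $\varepsilon^k=c_k\bar e+\zeta^k$ of $E$ therefore satisfy

$$\dot\varepsilon^k=\mathbf A_k\varepsilon^k-u^k+c_k\mathbf Bw+d^k,\qquad d^k=\big(\dot c_kI+c_k(\mathbf A-\mathbf A_k)\big)\bar e. \tag{12}$$

The variable $\sigma$ decays autonomously, enters the other equations with bounded coefficients, and vanishes for the zero initial state. It thus suffices to consider $\sigma=0$. In that case

$$\bar e=\sum_kc_k\varepsilon^k,\qquad e=\sum_km_k\varepsilon^k .$$

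Let $\chi$ collect all $\varepsilon^k$ and the states of the $M$ protocols. Below, constants $C$ do not depend on $h$ or on the time interval. Since $m$ is bounded,

$$|\dot\chi|\le C(|\chi|+|w|). \tag{13}$$

*Step 2: an auxiliary system.* Connect the $M$ loops (4), with states $\varepsilon^k$ and independent disturbances $w^k$, through the signals $d^k$ in (12), where $\bar e=\sum_kc_k\varepsilon^k$. Call this system $\Sigma$. It does not depend on $h$. Let $z^k=\mathbf W\varepsilon^k$, $\hat z=(z^1,\dots,z^M)$ and $\hat w=(w^1,\dots,w^M)$.

We have $q|\bar e|^2\le|\hat z|^2$, so (7) gives $\sum_k\beta_k^2|d^k|^2\le\eta^2|\hat z|^2$. By (5), stability of the designs and Minkowski's inequality,

$$\|\hat z\|\le\gamma\|\hat w\|+\eta\|\hat z\|+C|\chi(t_0)|$$

on every finite interval. Thus the gain of $\Sigma$ from $\hat w$ to $\hat z$ is at most $\gamma/(1-\eta)$. The same inequality bounds each $\|d^k\|$, and hence $\|\chi\|$. By Datko's criterion, $\Sigma$ is UES.

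*Step 3: demodulation.* Work on an interval whose endpoints are multiples of $h$. Let $\mathsf P$ replace a function by its mean on each cell $[lh,(l+1)h)$. For constant $c$, the mean of $mm'$ over a cell is $cc'+(I-cc')=I$. Since $c$ is Lipschitz,

$$\mathsf P(mm')=I+O(h).$$

It follows that the map $(g^k)\mapsto\sum_km_k\mathsf Pg^k$ has $L_2$ norm at most $1+O(h)$. So does its adjoint $g\mapsto(\mathsf P(m_kg))_k$.

Write $w=w_{\rm p}+w_{\rm m}$, where $w_{\rm m}$ is the orthogonal projection of $w$ on the range of $\mathbf D'$. Define

$$w^k=c_kw_{\rm p}+\mathsf P(m_kw_{\rm m}).$$

The two terms are orthogonal at each time, so

$$\|\hat w\|\le(1+O(h))\|w\|. \tag{14}$$

Because $\mathbf B\mathbf D'=0$, we have $\mathbf Bw^k=c_k\mathbf Bw$. The input of the $k$th protocol is $m_k\nu=\mathbf C\varepsilon^k+\mathbf Dw^k+n^k$, where

$$n^k=\mathbf C\sum_l(m_km_l-\delta_{kl})\varepsilon^l+(I-\mathsf P)(m_k\mathbf Dw).$$

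The actual closed loop is therefore $\Sigma$, driven by $\hat w$ and by an additional input $\hat n=(n^k)$. Using $\|\chi-\mathsf P\chi\|\le h\|\dot\chi\|$ and (13), we obtain

$$\|\hat n\|\le C(\|\chi\|+\|w\|),\qquad \|\mathsf P\hat n\|\le Ch(\|\chi\|+\|w\|). \tag{15}$$

*Step 4: the additional input is negligible.* The input $\hat n$ enters $\Sigma$ as $\dot\chi=\mathbb A\chi+\mathbb B\hat n$. Here $\mathbb B$ consists of coefficients of the given protocols and is uniformly continuous. Write

$$\mathbb B\hat n=\mathbb B\,\mathsf P\hat n+(\mathbb B-\mathsf P\mathbb B)(I-\mathsf P)\hat n+g,\qquad g=(\mathsf P\mathbb B)(I-\mathsf P)\hat n .$$

By (15), the first two terms have norm $o(1)(\|\chi\|+\|w\|)$ as $h\to0$.

The function $g$ has zero mean on each cell, so its primitive $G$ satisfies $\|G\|\le h\|g\|$. The zero-state response to $g$ is $G$ plus the response to $\mathbb AG$. Its norm is therefore at most $Ch\|g\|$. Altogether, the response to $\hat n$ has norm $o(1)(\|\chi\|+\|w\|)$, and

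$$\|\chi\|\le C(|\chi(t_0)|+\|w\|)+o(1)\|\chi\|.$$

For small $h$ the last term is absorbed on the left. By (13), the resulting bound for free solutions extends to all initial times. Thus the closed loop is UES.

For the zero initial state we may extend $w$ by zero back to a multiple of $h$. Then $\|\chi\|\le C\|w\|$, and Step 2 with (14) gives

$$\|\hat z\|\le\Big(\frac{\gamma}{1-\eta}+o(1)\Big)\|w\|.$$

Finally,

$$z=\sum_km_k\mathsf Pz^k+\sum_km_k(I-\mathsf P)z^k,$$

so $\|z\|\le(1+O(h))\|\hat z\|+Ch\|w\|$. This proves the bound on the level. The signals $\rho(\cdot)$ and $c(\cdot)$ entered the constants only through $\eta$, $\max_\Gamma|\mathbf A|$ and $\sup|\dot c|$. $\square$

### 7.2 Two lemmas

The first lemma turns a finite piece of a protocol into a periodic design.

**Lemma 1.** *Let $\hat{\mathbf A}$ be continuous and block diagonal on a compact interval $\mathcal I$. Suppose a protocol gives (5) for the system (4) on $\mathcal I$, from the zero state. Let $P$ exceed the length of $\mathcal I$, and let $\bar\gamma>\gamma$, $\bar\beta>\beta$. Then there is a continuous $P$-periodic $(\bar\gamma,\bar\beta)$-design whose matrix function equals $\hat{\mathbf A}$ on $\mathcal I$.*

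*Proof.* Take $\mathcal I=[0,a]$. On $(a,P)$ set $\hat{\mathbf A}=-\lambda I$, $\dot\xi=-\lambda\xi$ and $u=0$, and extend periodically. Let $X_l$ and $X_l^+$ be the closed-loop states at times $lP$ and $lP+a$. Let $f_l$ be the norm of $(w,d)$ on $[lP,(l+1)P]$. With $C$ independent of $\lambda\ge1$,

$$|X_l^+|\le C(|X_l|+f_l),\qquad |X_{l+1}|\le e^{-\lambda(P-a)}|X_l^+|+C\lambda^{-1/2}f_l .$$

For large $\lambda$ the loop is therefore UES, and from the zero state $\sum_l|X_l|^2\le C\lambda^{-1}\sum_lf_l^2$.

On the $l$th copy of $\mathcal I$, the output differs from the zero-state response by at most $C|X_l|$ in norm. On the following gap its norm is at most $C\lambda^{-1/2}(|X_l^+|+f_l)$. By Minkowski's inequality, (5) holds with both constants increased by $O(\lambda^{-1/2})$.

Fix a large $\lambda$. Approximate the coefficients in $L_2[0,P]$ by uniformly bounded, continuous, periodic ones with the same block structure, leaving $\hat{\mathbf A}$ unchanged on $\mathcal I$. By Gronwall's inequality, the operator taking the initial state and input on one period to the final state and output converges in norm. Hence stability persists, and the input-output operator converges in norm. $\square$

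The second lemma shows that stability and gain can be checked on windows.

**Lemma 2.** *Consider a family of systems $\dot\chi=\mathbb A(t)\chi+\mathbb B(t)w$, $z=\mathbb W\chi$, with a fixed $\mathbb W$ and uniformly bounded coefficients. Suppose they are UES with common constants and have gain at most $\gamma$. For every $\bar\gamma>\gamma$ there are $\delta,S,C>0$ with the following property.*

*Let a system of the same form be given on $[t_0,t_1]$. Suppose that on each subinterval of length at most $S$, its coefficients are within $\delta$ of those of some member of the family. Then*

$$\sup|\chi|+\|\chi\|\le C(|\chi(t_0)|+\|w\|),$$

*and $\|z\|\le\bar\gamma\|w\|$ if $\chi(t_0)=0$.*

*Proof.* Let $\theta_l(t)=\sin(\pi(t-lS/2)/S)$ on $[lS/2,\,lS/2+S]$, and zero elsewhere. Then $\sum_l\theta_l^2=1$ and $\sum_l\dot\theta_l^2=(\pi/S)^2$ almost everywhere.

The function $\theta_l\chi$ solves the equation of the member associated with the $l$th window. Its input is $\theta_lw$, and there is an additive residual $r_l$ with

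$$\Big(\sum_l\|r_l\|^2\Big)^{1/2}\le\epsilon(\|\chi\|+\|w\|),\qquad \epsilon=\pi/S+\delta .$$

Apply the bounds for the family to each $\theta_l\chi$ and sum the squares. This gives

$$\|\chi\|\le C(|\chi(t_0)|+\|w\|)+C\epsilon(\|\chi\|+\|w\|).$$

If $\chi(t_0)=0$, it also gives $\|z\|\le\gamma\|w\|+C\epsilon(\|\chi\|+\|w\|)$. Here $C$ does not depend on $\epsilon$, so both $L_2$ bounds follow for small $\epsilon$. Finally, $\sup|\chi|^2\le|\chi(t_0)|^2+2\|\chi\|\|\dot\chi\|$. $\square$

### 7.3 Proof of Theorem 2

A schedule acts as a protocol on each orbit, so $\gamma_{\rm s}\ge\sup\gamma^\circ$. For the converse, let $\sup\gamma^\circ<\gamma<\infty$.

For each $\rho$, choose a protocol that attains a level below $\gamma$ along its orbit. Let $j(\rho)\ge1$ be an integer strictly larger than its gain from $d$ to $z$. These integers need not be bounded. We therefore assign a separate time scale to each value of $j$, and give priority to the slower scales.

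*Step 1: time scales.* Fix $T\ge1$ and put $\tau_j=4^jT$. Choose smooth functions $b_j:\mathbf R\to[0,1]$, integers $S_j$ and numbers $\mu_j>0$ such that $b_j=1$ on $[-1,1]$, $b_j$ is supported in $(-S_j,S_j)$, and

$$|\dot b_j|\le(b_j+\mu_j)/\tau_j,\qquad \mu_j^2(2S_j+1)\le1. \tag{16}$$

The first inequality permits a descent from 1 to 0 in time $O(\tau_j\log(1/\mu_j))$. The second then holds for small $\mu_j$.

*Step 2: a finite collection of designs.* With $j=j(\rho)$, let

$$U_\rho=\{\sigma\in\Gamma:\ |\mathbf A(\sigma\cdot t)-\mathbf A(\rho\cdot t)|<1/\tau_j\ \text{ for }|t|\le S_j\}.$$

This is an open neighbourhood of $\rho$. Choose a finite subcover $U_{\rho^1},\dots,U_{\rho^K}$, and call $j_k=j(\rho^k)$ the class of $k$.

There are continuous functions $a_k\ge0$, supported in $U_{\rho^k}$, with the following property. At each point, every class vector $(a_k)_{j_k=j}$ has norm at most 1, and at least one has norm 1. To obtain them, multiply a partition of unity by $K$, and normalize each class vector where its norm exceeds 1.

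Fix an integer $P>2\max_kS_{j_k}$. Apply Lemma 1 to the protocol for $\rho^k$ on $[-S_{j_k},S_{j_k}]$. This gives a continuous $P$-periodic $(\gamma,j_k)$-design. Its translates by integers $s$, taken modulo $P$, give $M=KP$ designs indexed by $(k,s)$.

*Step 3: weights.* Along the orbit of $\rho$, give the design $(k,s)$ the preliminary weight

$$f_{k,s}(t)=\sum_{l\equiv s\ (\mathrm{mod}\ P)}a_k(\rho\cdot l)\,b_{j_k}(t-l).$$

At most one term is nonzero. Where it is nonzero, $\rho\cdot l\in U_{\rho^k}$, so the matrix of this design differs from $\mathbf A(\rho\cdot t)$ by less than $1/\tau_{j_k}$.

Let $f^{(j)}$ be the vector of preliminary weights of class $j$. At each $t$, some class has $|f^{(j)}|\ge1$, as is seen from the integer $l$ nearest to $t$. By (16),

$$|\dot f^{(j)}|\le(|f^{(j)}|+1)/\tau_j. \tag{17}$$

Fix a smooth function $\alpha:[0,\infty)\to[0,\pi/2]$, equal to 0 on $[0,\frac12]$ and to $\pi/2$ on $[1,\infty)$. For the finitely many classes that occur, put

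$$v_j=\sin\alpha(|f^{(j)}|)\,\frac{f^{(j)}}{|f^{(j)}|},\qquad r_j=\cos\alpha(|f^{(j)}|),\qquad c^{(j)}=v_j\prod_{l>j}r_l ,$$

with $v_j=0$ where $f^{(j)}=0$. Let $c$ collect the vectors $c^{(j)}$. Since $|v_j|^2=1-r_j^2$ and some $r_j$ vanishes, telescoping gives

$$|c|^2=1-\prod_jr_j^2=1 .$$

The derivatives of $v_j$ and $r_j$ with respect to $f^{(j)}$ are $O(1/(1+|f^{(j)}|))$, uniformly in the dimension. By (17), $|\dot v_j|$ and $|\dot r_j|$ are at most $C_0/\tau_j$, where $C_0$ depends only on $\alpha$. Hence

$$|\dot c^{(j)}|\le C_0\sum_{l\ge j}\tau_l^{-1}\le 2C_0/\tau_j .$$

The left side of (7) is therefore at most

$$\sum_{j\ge1}\frac{j^2(2C_0+1)^2}{\tau_j^2}\le\frac{(2C_0+1)^2}{T^2}.$$

Thus (7) holds on every orbit with $\eta=(2C_0+1)/(T\sqrt q)$. This value does not depend on the cover, and it is less than 1 for large $T$.

*Step 4: the schedule.* In terms of the current parameter $\sigma=\rho\cdot t$, we have $a_k(\rho\cdot l)=a_k(\sigma\cdot(l-t))$. Consequently $c$ and its derivative along orbits are continuous functions of $(\sigma,t)$, and are $P$-periodic in $t$. If $P/h$ is an integer, (6) is a schedule.

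By Theorem 1, one small $h$ serves all orbits with common stability constants. Hence $\gamma_{\rm s}\le\gamma/(1-\eta)$. Letting $T\to\infty$ and then $\gamma\downarrow\sup\gamma^\circ$ proves (a).

For (b), apply Lemma 2 to the closed loops along the orbits. Its hypothesis holds for small errors, because $\mathbf A$ and the $\Pi_i$ are uniformly continuous. Stability follows from Datko's criterion. $\square$

### 7.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 to the trivial flow. A signal with $|\dot\rho|\le\delta/S$ stays within $\delta$ of a constant on each interval of length $S$. The lower bound holds because constant signals are admissible.

For Corollary 2, apply Theorem 2 to the shift flow on $\mathcal R$, with the matrix function $\rho(\cdot)\mapsto\mathbf A(\rho(0))$. Take a schedule of level below $\gamma$, and take $\delta$ from part (b). Choose $T$ and $\delta_1>0$ so that signals within $\delta_1$ of each other on $[-T,T]$ are within $\delta$ in the metric of $\mathcal R$.

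Fix a finite $\delta_1$-net of $\mathcal R$ for the uniform distance on $[-T,T]$. At time $t$, evaluate the schedule at the first element of the net that is within $\delta_1$ of $\rho(t+\cdot)$ on $[-T,T]$. Part (b) gives the first claim.

If restriction to $[-1,0]$ is injective on the compact set $\mathcal R$, it is a homeomorphism onto its image. The schedule itself is then a continuous function of the clock and $\rho|_{[t-1,t]}$. $\square$

### 7.5 Proof of Theorem 3

Restricting protocols to $[0,\tau]$ shows that $\gamma_\tau$ is nondecreasing and that

$$\gamma_\tau\le\sup_{\Gamma_0}\gamma^\circ\le\gamma_{\rm s}. \tag{18}$$

By (9), $\mathbf B\mathbf B'\ge b^2I$. An input $d$ in (4) has the same effect as the disturbance $w_d=\mathbf B'(\mathbf B\mathbf B')^{-1}d$, since $\mathbf Dw_d=0$. Also, $|w_d|\le|d|/b$. Hence a gain $\gamma$ from $w$ to $z$ implies (5) with $\beta=\gamma/b$.

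Let $\gamma>\gamma_\tau$ and $\delta>0$. Since $\Gamma_0$ is dense, the open sets

$$\{\sigma:\ |\mathbf A(\sigma\cdot t)-\mathbf A(\rho\cdot t)|<\delta\text{ on }[0,\tau]\},\qquad\rho\in\Gamma_0,$$

cover $\Gamma$. Take a finite subcover with centres $\rho^k$, and continuous functions $a_k$ subordinate to it with $\sum_ka_k^2=1$. Lemma 1 turns a finite-horizon protocol of gain below $\gamma$ for $\rho^k$ into a $(\gamma,\gamma/b)$-design of period $3\tau/2$. We use its translates by $s\tau/2$, $s=0,1,2$.

Choose a smooth function $\theta$ supported in $[0,\tau]$ such that

$$\sum_l\theta(t-l\tau/2)^2=1,\qquad \sum_l\dot\theta(t-l\tau/2)^2\le(\pi/\tau+\delta)^2 .$$

For instance, take the sine on the first half, and the cosine on the second half, of an angle that rises from 0 to $\pi/2$ with flat ends. Define

$$c_{k,s}(t)=\sum_{l\equiv s\ (\mathrm{mod}\ 3)}a_k\big(\rho\cdot(l\tau/2)\big)\,\theta(t-l\tau/2).$$

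Then $|c|=1$ and $|\dot c|\le\pi/\tau+\delta$. Each design with nonzero weight has a matrix within $\delta$ of $\mathbf A(\rho\cdot t)$. So (7) holds with

$$\eta=\frac{\gamma}{b\sqrt q}\Big(\frac\pi\tau+2\delta\Big).$$

If $\kappa\gamma_\tau<\tau$, then $\eta<1$ for $\gamma$ near $\gamma_\tau$ and small $\delta$. As in Step 4 of Section 7.3, $\gamma_{\rm s}\le\gamma/(1-\eta)$. Letting $\delta\to0$ and $\gamma\downarrow\gamma_\tau$ gives (10). The remaining claims follow from (10) and (18). $\square$

### 7.6 Proof of Theorem 4

*Lower bound.* Suppose a self-scheduled protocol attains $\gamma$ locally. Start the reference at $x(t_0)=\rho\cdot t_0$ with $\rho\in\Gamma$, and multiply $\chi(t_0)$ and $w$ by $\epsilon$.

On each finite interval, Gronwall's inequality gives $\chi=O(\epsilon)$, and $x$ and all $x_i$ converge uniformly to $\rho\cdot t$. Therefore $\chi/\epsilon$ converges to the solution of (2), (3) with coefficients $\Pi_i(\rho\cdot t,t)$. The exponential bound and the gain bound pass to the limit. Hence $\gamma^\circ(\rho)\le\gamma$.

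*Upper bound.* Let $\bar\gamma>\sup\gamma^\circ$. By Theorem 2, some schedule attains a level below $\bar\gamma$. Extend it to $\mathbf R^n\times\mathbf R$ by Tietze's theorem, keeping it bounded, continuous and periodic. Agent $i$ evaluates it at $(x_i,t)$. Write

$$f(x)-f(x_i)=\Big(\int_0^1Df(x-se_i)\,ds\Big)e_i .$$

Along any solution, $\chi$ then obeys a linear equation whose coefficients are continuous in $(x,e,t)$.

Apply Lemma 2 to the closed loops along orbits, obtaining a window length $S$. There is $\epsilon>0$ such that the lemma applies as long as $|\chi|\le\epsilon$ and, on each interval of length $S$, the reference stays within $\epsilon$ of an orbit.

We check the condition on the reference. By continuous dependence, it holds if $\|w\|\le\epsilon_1$ and $\operatorname{dist}(x(t),\Gamma)\le\epsilon_1$ for all $t$, with $\epsilon_1$ small.

By asymptotic stability, there are $\epsilon_2\le\epsilon_1$ and $T_1>0$ with the following property. Free solutions starting within $\epsilon_2$ of $\Gamma$ stay within $\epsilon_1/2$ of it, and are within $\epsilon_2/2$ of it after time $T_1$. If $\|w\|$ is small, the disturbance changes such a solution by less than $\epsilon_2/2$ on any interval of length $T_1$. By induction, a reference starting within $\epsilon_2$ of $\Gamma$ stays within $\epsilon_1$ of it for all time.

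Lemma 2 now gives $\sup|\chi|\le C(|\chi(t_0)|+\|w\|)$ up to the first time at which $|\chi|=\epsilon$. For small data the right side is less than $\epsilon$, so there is no such time. The solution is therefore global, and the gain bound $\bar\gamma$ holds. Since $\chi$ and $\dot\chi$ belong to $L_2$, we have $\chi(t)\to0$. For $w=0$, exponential decay follows from Datko's criterion. $\square$
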